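# Iteration Complexity of Distributionally Risk-Receptive and Robust SDDP with Binary States: Channel Capacities of the Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Bansal proved that their distributionally ambiguous stochastic dual dynamic programming algorithm (DA-SDDP) solves distributionally risk-receptive and robust multistage stochastic integer programs (DRR- and DRO-MSIPs) in finitely many iterations with probability one. We determine how far this guarantee can be strengthened. Consider $T$ stages with costs in $[0,1]$, $d$ binary state variables, a fixed ambiguity set on a finite support, and any valid cuts that are tight at the trial points. Let the target gap satisfy $1\le\delta\le\alpha T$, with $\alpha<1$ fixed. Under the best instance-independent sampling of scenario paths, the worst-case number of iterations is $2^d\exp((T-\delta)E+o(T))$ in the following two regimes. If $2^d/\ln T\to\infty$, then $E$ is the Shannon capacity of the ambiguity set, viewed as a channel. If $d\ge2$ and $2^d/\ln T\to0$, then $E$ is its zero-error list capacity. Four binary state variables already force $\exp(T/(\ln T)^{1+o(1)})$ iterations for every ambiguity set that is not a singleton, whereas polynomially many suffice without ambiguity. Finally, letting the sampler use the computed subproblem values makes the count polynomial in $T$ for DRR-MSIPs. For DRO-MSIPs with $d=o(T)$, it leaves the exponents unchanged.

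## 1 Introduction

Stochastic dual dynamic programming (SDDP) [16] avoids enumerating a scenario tree by refining its approximations along sampled paths. In a risk-neutral model, the objective and the sampler use the same distribution, so the algorithm visits the states that matter. Under distributional ambiguity, the objective uses a worst-case or best-case distribution that changes with the stage and the state. The sampler does not know this distribution in advance.

Kang and Bansal [11] developed DA-SDDP for both attitudes to ambiguity, with binary state variables and four ways of approximating the cost-to-go functions. They proved finite convergence with probability one but gave no rate. Leclère [13] has since shown that randomly sampled risk-neutral SDDP needs only polynomially many iterations in the horizon when the state dimension is fixed. It is natural to ask whether better cuts or a better sampling distribution would give DA-SDDP a similar guarantee.

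We show that they would not, as long as the cuts are tight at the trial points and the sampling is independent of the instance. We also compute the exact exponential rate. It comes from regarding the ambiguity set as a communication channel whose input is a distribution and whose output is a scenario drawn from that distribution. A hard instance hides a codeword, which is a sequence of distributions. The lower bound stalls until the sampler produces a path that is a typical output of this codeword. The number of state variables limits how well the instance can recognize such a path, and this limit produces two different capacities.

All our lower bounds concern DA-SDDP and not the underlying problem. For small $d$, the problem itself can be solved by enumerating the states.

*Notation.* We write $[n]=\{1,\dots,n\}$. The support of a distribution $P$ is $\operatorname{supp}P$, and $\mathrm{KL}(P\|R)=\sum_iP(i)\ln(P(i)/R(i))$.

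### 1.1 Problem Formulation: DRO-MSIP and DRR-MSIP

Let $\Omega=[N]$ index the scenarios of a stage, and let $\mathcal P$ be a set of distributions on $\Omega$. For $v\in\mathbb R^N$, define
$$\rho(v)=\max_{P\in\mathcal P}\sum_iP(i)v_i\ \ \text{(DRO)},\qquad \rho(v)=\min_{P\in\mathcal P}\sum_iP(i)v_i\ \ \text{(DRR)}.$$
Both models have the form $\min\{f_1(x_1,y_1)+\mathcal Q_2(x_1):(x_1,y_1)\in\mathcal X_1\}$. Here $\mathcal Q_{T+1}=0$ and, for $t=2,\dots,T$,
$$Q_t(x,i)=\min_{(x',y)\in\mathcal X_t(x,i)}\{f_t(x',y,i)+\mathcal Q_{t+1}(x')\},\qquad \mathcal Q_t(x)=\rho(Q_t(x,\cdot)).\tag{1}$$

For a distribution $R$ on $\Omega$, let
$$D(R)=\sup_{P\in\mathcal P}\mathrm{KL}(P\|R),\qquad D_0(R)=\max_{P\in\mathcal P}\ln\frac1{R(\operatorname{supp}P)},$$
and set
$$C=\min_RD(R),\qquad C_0=\min_RD_0(R).$$
The number $C$ is the Shannon capacity of $\mathcal P$, and $C_0\le C$ is its zero-error list capacity (see Sect. 2.2). We have $C>0$ unless $\mathcal P$ is a singleton. We have $C_0=0$ exactly when some scenario lies in the support of every member of $\mathcal P$.

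### 1.2 Contributions and Organization of this Paper

Sect. 2 reviews related work, and Sect. 3 describes the algorithm. Our contributions, under the assumptions listed below, are as follows.

- *Hard instances.* In Sect. 4, we construct instances that are hard for all four variants of DA-SDDP and every choice of tight cuts.
- *Exact exponents.* In Sect. 5, we prove matching upper bounds. Theorem 1 in Sect. 6 shows that the best instance-independent sampler has exponent $C$ when $2^d/\ln T\to\infty$, and exponent $C_0$ when $d\ge2$ and $2^d/\ln T\to0$. Sampling from a fixed distribution $R$ with full support gives $D(R)$ and $D_0(R)$.
- *Arbitrarily small ambiguity.* Theorem 2 shows that such samplers need $\exp(T/(\ln T)^{1+o(1)})$ iterations whenever $d\ge4$ and $\mathcal P$ is not a singleton. This is tight when $d$ is fixed and $C_0=0$.
- *A separation between DRR and DRO.* In Sect. 7, we allow the sampler to use the computed subproblem values. Then $\lceil2^dT^2/\delta\rceil$ iterations suffice for DRR-MSIPs. For DRO-MSIPs with $d=o(T)$, the exponents do not change.

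Sect. 8 concludes. Appendix A lists abbreviations, and Appendix B contains all proofs.

**Assumption 1.** Every stage uses the same finite support $\Omega$ and the same nonempty compact ambiguity set $\mathcal P$. They stay fixed as $T\to\infty$.

**Assumption 2.** The states lie in $\{0,1\}^d$. The sets $\mathcal X_1$ and $\mathcal X_t(x,i)$ are nonempty compact mixed-integer sets for all binary $x$ and all $i\in\Omega$.

**Assumption 3.** The stage costs are linear and take values in $[0,1]$ on the feasible sets.

**Assumption 4.** The target gap $\delta$ is an integer in $[1,\alpha T]$, where $\alpha\in(0,1)$ is fixed. We write $\tau=T-\delta$. Both $d$ and $\delta$ may depend on $T$.

## 2 Literature Review

### 2.1 SDDP-based Algorithms

Zou et al. [23] established finite convergence of SDDP with binary states. Convergence results for risk-averse and distributionally robust variants appear in [6, 9, 17], and for the risk-receptive variant in [11].

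Lan [12] and Zhang and Sun [22] gave iteration bounds that are polynomial in $T$ for deterministic path selection in fixed dimension, but exponential in $T$ for random sampling. Leclère [13] removed this exponential dependence for risk-neutral problems sampled from their true distribution. He adapts the Bellman residual argument of Efroni et al. [7]. Our Lemma 1, Proposition 3 and Theorem 3(a) use the same argument.

For distributionally robust convex problems, Zhang and Sun [21] obtain polynomial dependence on $T$ by using upper approximations to select paths. Liu and Shapiro [14] report faster convergence of risk-averse SDDP when sampling favors scenarios with large computed values. Theorem 3(b) covers rules of this second kind. We know of no earlier work that determines the optimal exponent in $T$ for sampled SDDP under ambiguity.

### 2.2 Channel Capacities and Finite-Memory Tests

We use the redundancy–capacity theorem [5, Theorem 13.1.1]. For a finite family of distributions on a finite set, it states that
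$$\min_R\max_P\mathrm{KL}(P\|R)=\max_\pi I(\pi),\qquad I(\pi):=\sum_P\pi(P)\,\mathrm{KL}(P\|\bar P_\pi),\tag{2}$$
where $\pi$ ranges over distributions on the family and $\bar P_\pi=\sum_P\pi(P)P$.

The formula for $C_0$ is due to Shannon [18]. It gives the zero-error feedback capacity when two inputs have disjoint supports. In general, it is the limit of the zero-error list capacities as the list size grows; see Elias [8].

Our constructions use random coding and likelihood thresholds, both standard in information theory. Chatterjee and Diaconis [3] identify the analogous role of KL divergence in importance sampling. Testing with time-varying finite memory goes back to Cover [4] and is surveyed in [1].

Three further ideas have close precedents. The AND–OR amplification in Proposition 2(c) follows Valiant [19] and its use in the coin problem [2]. Lemma 2 is related to Newman's testing of small-width branching programs [15] and Wang's potential argument for approximate counting [20]. Our parity encoding uses the midpoint argument of Jeroslow [10].

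## 3 Distributionally Ambiguous SDDP

### 3.1 The algorithm

At the start of iteration $l$, DA-SDDP holds approximations $\phi_t^l$ of $\mathcal Q_{t+1}$, with $\phi_T^l=0$. Since costs are nonnegative, we initialize $\phi_t^1=0$. Let $\hat Q_t^l$ be the value function in (1) with $\phi_t^l$ in place of $\mathcal Q_{t+1}$. Before sampling, fix a minimizer for every such subproblem, including the first-stage problem. These minimizers form the policy of iteration $l$.

*Forward Step.* The algorithm samples a path $\xi^l=(\xi_2^l,\dots,\xi_T^l)$ and follows the policy along it. This produces trial points $x_1^l,\dots,x_T^l$.

*Backward Step.* For $t=T-1,\dots,1$ and every $i\in\Omega$, the algorithm computes an affine cut $g_t^{l,i}$ with
$$g_t^{l,i}\le\hat Q_{t+1}^{l+1}(\cdot,i)\ \text{ on }\{0,1\}^d,\qquad g_t^{l,i}(x_t^l)=\hat Q_{t+1}^{l+1}(x_t^l,i).\tag{3}$$
These are the validity and tightness conditions of [11]. The algorithm then updates its approximation so that, on binary points,
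$$\phi_t^{l+1}\ge\phi_t^l,\qquad \phi_t^{l+1}(x_t^l)\ge\rho\big((g_t^{l,i}(x_t^l))_i\big),\tag{4}$$
$$\phi_t^{l+1}(x)\le\rho\big((\max\{0,g_t^{1,i}(x),\dots,g_t^{l,i}(x)\})_i\big).\tag{5}$$

All four variants in [11] fit this description. The two cutting plane-based variants add an affine minorant of $x\mapsto\rho((g_t^{l,i}(x))_i)$ that is tight at $x_t^l$. The two reformulation-based variants, with the initial bound zero, represent the right-hand side of (5). Our results hold for every implementation satisfying (3)–(5).

Define the residual $r_t^l(x)=\rho(\hat Q_{t+1}^l(x,\cdot))-\phi_t^l(x)$.

**Lemma 1.** *On binary points, $\phi_t^l\le\mathcal Q_{t+1}$, $0\le\hat Q_t^l\le Q_t$, and $0\le r_t^l\le T$. Moreover, every run satisfies*
$$\sum_{l\ge1}\sum_{t=1}^{T-1}r_t^l(x_t^l)\le2^{d-1}T^2.$$

### 3.2 Iteration complexity

Let $LB^l$ be the value of the first-stage subproblem at the start of iteration $l$. Let $UB^l$ be the true nested cost of the current policy. The optimal value lies between them, and the *gap* is $G^l=UB^l-LB^l$.

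For a sampler $\sigma$, let $K(\sigma)$ be the least $k$ such that
$$\Pr\Big(\min_{l\le k}G^l\le\delta\Big)\ge\frac12$$
for every instance with the given $T$, $d$ and $\mathcal P$.

A sampler is *oblivious* if the joint law of its paths does not depend on the instance. It may depend on $T$, $d$, $\delta$ and $\mathcal P$. Thus stratified sampling, sampling without replacement and deterministic enumeration are all oblivious. Let $K^*$ be the minimum of $K(\sigma)$ over oblivious samplers.

For $R$ with full support, let $\sigma_R$ draw all scenarios independently from $R$, and write $K_R=K(\sigma_R)$. This includes the usual sampling with replacement from a reference distribution.

## 4 Lower Bounds for DRR- and DRO-MSIPs

Put $n=\tau-2$. An *automaton of width $w$* has state set $[w]$, an initial state, a transition map $[w]\times\Omega\to[w]$ for each of $n$ steps, and a set of accepting final states. It reads the first $n$ scenarios of a path.

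**Definition 1.** A *$(w,q)$-test* against an oblivious sampler is a random tuple $(\mathcal A,P_1,\dots,P_n)$, independent of the sampler. Here $\mathcal A$ is an automaton of width $w$, each $P_s$ belongs to $\mathcal P$, and:

1. a word drawn from $P_1\times\dots\times P_n$ is rejected with probability at most $1/(2T)$;
2. for each $l$, the path $\xi^l$ is accepted with probability at most $q$.

Both probabilities include the draw of the tuple. The test is *universal* if every fixed path is accepted with probability at most $q$.

A universal test works against every oblivious sampler.

**Proposition 1.** *Suppose that there is a $(w,q)$-test against $\sigma$, with $2\le w\le2^{d-1}$. Then, for both DRR- and DRO-MSIPs,*
$$K(\sigma)\ge\frac{\lfloor2^{d-1}/w\rfloor}{4q}.$$

The instance stores copies of the automaton on binary vectors of even weight. On this instance, a cut that is tight at one even vector cannot be positive at another. Stronger cuts therefore cannot replace a visit to an accepting state.

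**Proposition 2.** *Fix $R$ with full support and $\gamma\in(0,1/4)$. For large $T$, the following tests exist.*

*(a) A universal $(2,e^{-nC_0})$-test, and a $(2,e^{-nD_0(R)})$-test against $\sigma_R$.*

*(b) A universal test with $w=O(\ln T)$ and $\ln(1/q)\ge n(C-3\gamma)-O(\ln T)$. There is also such a test against $\sigma_R$ with $D(R)$ in place of $C$.*

*(c) If $\mathcal P$ is not a singleton, a universal test with $w=6$ and $\ln(1/q)=\Omega(T/(\ln T)^{1+3\gamma})$.*

*The implied constants may depend on $\mathcal P$, $R$, $\alpha$ and $\gamma$.*

*Remark 1.* The hard instances have only right-hand side uncertainty and have size polynomial in $T$, $N$ and $2^d$. Their stage constraints force integrality at every binary incoming state. Hence Benders cuts from linear relaxations also satisfy (3) on these instances.

*Remark 2.* In these instances, the entire gap is an error in the lower bound. To make the policy poor instead, add a first-stage option that costs one and leads to a cost-free state. The optimal value is then at most one. Throughout the iterations counted in Proposition 1, the algorithm still prefers a policy costing more than $\delta$.

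## 5 Upper Bounds for DRR- and DRO-MSIPs

An *admissible chain* starts at a fixed $X_1\in\{0,1\}^d$ and evolves by $X_t=F_t(X_{t-1},\omega_t)$, where $F_t:\{0,1\}^d\times\Omega\to\{0,1\}^d$. Given the past, $\omega_t$ has a distribution $P_{t,X_{t-1}}\in\mathcal P$. The *$R$-companion* $Y$ has the same initial point and maps, but its scenarios are independent with law $R$.

**Proposition 3.** *Suppose that*
$$\mathbb E\,v(X_t)\le\frac1{4T}+L\,\mathbb E\,v(Y_t)\tag{6}$$
*for every admissible chain, every $t\le\tau$, and every $v:\{0,1\}^d\to[0,T]$. Then $K_R\le\lceil2^{d+1}T^2L\rceil$ for both models.*

A likelihood-ratio bound gives (6) with exponent $D(R)$. When there are few states, the next lemma improves this to $D_0(R)$. It says that a likely state can be reached while following prescribed scenarios at almost every stage.

**Lemma 2.** *Consider an admissible chain. For every stage $s$ and state $x$, designate a default scenario $\psi_s(x)$ with $P_{s,x}(\psi_s(x))\ge\eta>0$. Let $m_t(x)$ be the least number of non-default scenarios on a path from $X_1$ to state $x$ at stage $t$. Then, for all positive integers $J$ and $\Lambda$ and all $t\le T$,*
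$$\Pr\big(m_t(X_t)>J\Lambda+2^dT/\Lambda\big)\le\exp(-J\eta^\Lambda).$$

**Proposition 4.** *Let $R_{\min}=\min_iR(i)>0$.*

*(a) Inequality (6) holds with $\ln L=\tau D(R)+O(\sqrt T\ln T)$, where the constant depends only on $R$.*

*(b) There are constants $\kappa$ and $T_0$, depending only on $\mathcal P$, with the following property. If $T\ge T_0$ and $\varepsilon:=\kappa2^d/\ln T\le1/2$, then (6) holds with*
$$\ln L=\tau D_0(R)+\varepsilon T\ln\frac{eN}{\varepsilon R_{\min}}.$$

## 6 Iteration Complexity under Oblivious Sampling

The lower and upper bounds have the same exponential rate.

**Theorem 1.** *Under Assumptions 1–4, fix $R$ with full support and let $T\to\infty$. The following hold for both DRR- and DRO-MSIPs and every implementation satisfying (3)–(5).*

*(a) If $2^d/\ln T\to\infty$, then*
$$K_R=2^de^{\tau D(R)+o(T)},\qquad K^*=2^de^{\tau C+o(T)}.$$

*(b) If $d\ge2$ and $2^d/\ln T\to0$, then*
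$$K_R=2^de^{\tau D_0(R)+o(T)},\qquad K^*=2^de^{\tau C_0+o(T)}.$$

In regime (a), changing the sampling distribution can reduce the exponent from $D(R)$ to $C$. Dependence between stages or iterations cannot reduce it further. The same holds for $D_0(R)$ and $C_0$ in regime (b).

When $C_0=0$, part (b) gives a subexponential count. Under any ambiguity, this count is still nearly exponential once $d\ge4$.

**Theorem 2.** *Under Assumptions 1–4, suppose that $\mathcal P$ is not a singleton and $d\ge4$. For both models and every implementation satisfying (3)–(5),*
$$\ln K^*\ge\frac{T}{(\ln T)^{1+o(1)}}.$$
*If $d$ is fixed and $C_0=0$, then also $\ln K^*=O(T\ln\ln T/\ln T)$. In that case, $\ln K^*=T/(\ln T)^{1+o(1)}$.*

*Example 1 (Wasserstein balls).* Take $N$ scenarios at mutual distance one and a ball of radius $\epsilon\in(0,1-1/N)$ around the uniform distribution. By symmetry and convexity, uniform sampling minimizes both $D$ and $D_0$. A member of the ball can omit at most $\lfloor\epsilon N\rfloor$ scenarios, so
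$$C_0=-\ln\big(1-\lfloor\epsilon N\rfloor/N\big).$$
For $N=2$, we have $C_0=0$ and
$$C=(\tfrac12+\epsilon)\ln(1+2\epsilon)+(\tfrac12-\epsilon)\ln(1-2\epsilon).$$
Thus, for two scenarios and $\delta=1$, the count is $\exp(T/(\ln T)^{1+o(1)})$ with $d=4$, and $e^{CT+o(T)}$ with $d=\lceil2\log_2\ln T\rceil$. At radius zero, it is polynomial in both cases.

## 7 Extensions to Value-Guided Sampling

A sampler is *value-guided* if its only information about the instance is the subproblem values at trial points. When choosing a scenario, it may use its earlier choices, its own randomness, and all values $\hat Q_t^k(x_{t-1}^k,i)$ and $\hat Q_t^{k+1}(x_{t-1}^k,i)$ that are defined at that moment.

This class includes sampling from a current worst-case or best-case distribution, with ties resolved independently of the instance. It also includes mixtures with a reference distribution and the dynamic biased sampling of [14]. Let $K^{\rm val}$ be the minimum of $K(\sigma)$ over this class.

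**Theorem 3.** *Suppose that Assumptions 1–4 and conditions (3)–(5) hold.*

*(a) For a DRR-MSIP, draw $\xi_t^l$ from a minimizer of $\sum_iP(i)\hat Q_t^l(x_{t-1}^l,i)$ over $\mathcal P$, selected by a fixed rule. Then $\sum_l\mathbb E\,G^l\le2^{d-1}T^2$. Consequently, $K^{\rm val}\le\lceil2^dT^2/\delta\rceil$.*

*(b) For DRO-MSIPs, Theorem 2 holds with $K^{\rm val}$ in place of $K^*$. If $d=o(T)$, so does Theorem 1.*

The two models differ because underestimated states look cheap. A best-case distribution moves toward them, which corrects the underestimates. A worst-case distribution has no such tendency. In the hard DRO instances, every observed value is zero until an accepted path is found.

## 8 Conclusion

For a fixed finite-support ambiguity set and tight cuts, we determined the exponential rate of DA-SDDP under oblivious sampling on both sides of $d=\log_2\ln T$. The rates are two channel capacities of the ambiguity set. Value-guided sampling makes the dependence on the horizon polynomial for risk-receptive models. Robust models need further information, such as the upper approximations used in [21].

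We have not determined the exponent when $2^d=\Theta(\ln T)$. Our bounds are also worst-case bounds over general MSIPs, and we make no corresponding claim for the particular interdiction models in [11].

## Appendix A List of Major Abbreviations

- *DRO/DRR:* distributionally robust/risk-receptive.
- *MSIP:* multistage stochastic integer program.
- *SDDP:* stochastic dual dynamic programming.
- *DA-SDDP:* the distributionally ambiguous SDDP of [11].

## Appendix B Proofs

### B.1 Proof of Lemma 1

By (4), the approximations are nonnegative and nondecreasing in $l$. The same holds for $\hat Q_t^l$. Thus every cut $g_t^{k,i}$ with $k<l$ lies below $\hat Q_{t+1}^l(\cdot,i)$. Since $\rho$ is monotone, (5) gives
$$\phi_t^l(x)\le\rho(\hat Q_{t+1}^l(x,\cdot)).\tag{7}$$
Backward induction on $t$ yields $\hat Q_t^l\le Q_t$ and $\phi_t^l\le\mathcal Q_{t+1}\le T-t$. The bounds on $r_t^l$ follow.

By (3) and (4),
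$$r_t^l(x_t^l)\le\phi_t^{l+1}(x_t^l)-\phi_t^l(x_t^l).$$
At stage $t$, each of the $2^d$ values of the approximation increases by at most $T-t$ over the whole run. Summing over states and stages proves the last claim. ∎

### B.2 Proof of Proposition 1

Call a tuple $(\mathcal A,P_1,\dots,P_n)$ *good* if $\mathcal A$ rejects with probability at most $1/T$ under $P_1\times\dots\times P_n$. By Markov's inequality, the tuple is good with probability at least $1/2$. Condition on this event. Each sampled path is now accepted with probability at most $2q$.

*The instance.* Let $M=\lfloor2^{d-1}/w\rfloor$. Encode the states of $M$ identical copies of $\mathcal A$ by distinct binary vectors of even weight. All other binary vectors are absorbing and have zero cost.

Stage 1 selects the initial state of one copy at zero cost. Stages $2,\dots,n+1$ run that copy, also at zero cost. The state stays fixed during the remaining $h=\delta+1<T$ stages. In the DRO instance, each of these stages costs one in accepting states and zero in rejecting states. In the DRR instance, each costs one in both kinds of state.

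Let $F_t(z,i)$ and $c_t(z)$ denote these transitions and costs. For $t\ge2$, they are represented by variables $y_{z,i}\ge0$, indexed by $z\in\{0,1\}^d$ and $i\in\Omega$, and the constraints
$$\sum_zy_{z,i}=\mathbf 1\{\omega_t=i\}\ \ (i\in\Omega),\qquad\sum_{z,i}y_{z,i}z=x_{t-1},\qquad x_t=\sum_{z,i}y_{z,i}F_t(z,i).$$
The cost is $\sum_{z,i}c_t(z)y_{z,i}$. A binary $x_{t-1}$ is an extreme point of the cube, so the unique solution has $y_{x_{t-1},\omega_t}=1$. Assumptions 2 and 3 therefore hold.

*Unvisited states.* Let $g$ be a cut generated at an even vector $x$, and let $x'\ne x$ be even. Flip, in both vectors, one coordinate in which they differ. This gives odd vectors $z,z'$ with $z+z'=x+x'$.

Odd vectors have zero cost-to-go, so validity gives $g(z),g(z')\le0$. Tightness gives $g(x)\ge0$. Hence
$$g(x')=g(z)+g(z')-g(x)\le0.$$
By (5), $\phi_t^l(x')=0$ at every even vector $x'$ that has not been a trial point at stage $t$ before iteration $l$.

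*The gap.* Suppose that no accepted path has been run in some copy before iteration $l$. Then $\phi_{n+1}^l$ vanishes on the accepting states of that copy.

In the DRO instance, it also vanishes on the rejecting states, whose true cost-to-go is zero. By (7), $\phi_t^l$ vanishes on the whole copy for $t\le n+1$. Thus $LB^l=0$. Evaluating any policy under $P_1\times\dots\times P_n$ gives $UB^l\ge(1-1/T)h>\delta$.

In the DRR instance, $\phi_{n+1}^l\le h$ on the rejecting states. Apply (7) repeatedly, bounding each minimum by the expectation under the corresponding $P_s$. This gives $LB^l\le h/T<1$, whereas $UB^l=h$.

In both cases $G^l>\delta$. Reaching the target within $k$ iterations therefore requires at least $M$ accepted paths among the first $k$. By Markov's inequality, this has probability at most $2kq/M$, averaged over good tuples. If $k<M/(4q)$, some instance has success probability below $1/2$. ∎

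### B.3 Proof of Proposition 2

*(a)* There are finitely many possible supports. The minimax theorem for matrix games gives
$$e^{-C_0}=\max_R\min_PR(\operatorname{supp}P)=\min_\pi\max_i\pi\{P:i\in\operatorname{supp}P\},$$
with a finitely supported minimizer $\pi$.

Draw $P_1,\dots,P_n$ independently from $\pi$. Accept $(i_1,\dots,i_n)$ if $i_s\in\operatorname{supp}P_s$ for every $s$. Two states suffice. A word drawn from the product distribution is always accepted, and any fixed word is accepted with probability at most $e^{-nC_0}$.

Against $\sigma_R$, let every $P_s$ be a maximizer in the definition of $D_0(R)$.

*(b)* Let $c$ be the supremum of $I(\pi)$ over finitely supported distributions on $\mathcal P$. By (2), the closed subsets $\{R':\mathrm{KL}(P\|R')\le c\}$ of the simplex, indexed by $P\in\mathcal P$, have the finite intersection property. Hence $C\le c$.

For the universal test, choose $\pi$ with $I:=I(\pi)\ge C-\gamma$, and put $R'=\bar P_\pi$. Against $\sigma_R$, put $R'=R$ and $I=D(R)$, and let $\pi$ be a point mass at a maximizer defining $D(R)$. In either case, draw the $P_s$ independently from $\pi$.

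When $P_s(i)>0$, give scenario $i$ at step $s$ the score
$$\gamma\left\lfloor\gamma^{-1}\ln\frac{P_s(i)}{R'(i)}\right\rfloor.$$
Reject immediately if $P_s(i)=0$. The scores are multiples of $\gamma$ and are bounded in absolute value by a constant $B\ge1$.

Split the word into blocks of length $b=\lceil2B^2\gamma^{-2}\ln(2T^2)\rceil$, ignoring an incomplete last block. Accept if every block has total score at least $b(I-2\gamma)$. The automaton stores either the current block sum or a rejection flag, so its width is $O(\ln T)$.

When $i_s$ is drawn from $P_s$, the scores are independent and have mean at least $I-\gamma$. By Hoeffding's inequality, a block fails with probability at most $\exp(-b\gamma^2/(2B^2))\le1/(2T^2)$. This proves condition 1 of Definition 1.

Let $n'=b\lfloor n/b\rfloor$. Acceptance implies
$$\prod_{s=1}^{n'}\frac{P_s(i_s)}{R'(i_s)}\ge e^{n'(I-2\gamma)},$$
where $0/0$ is read as zero. In the universal case, this product has expectation at most one for every fixed word, because $\mathbb E\,P_s=R'$. Against $\sigma_R$, its expectation over the word is one. Markov's inequality gives $q\le e^{-n'(I-2\gamma)}$.

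*(c)* Choose $P^0,P^1\in\mathcal P$ and a scenario $a$ with $P^1(a)>P^0(a)$. Draw independent fair bits $\beta_s$ and put $P_s=P^{\beta_s}$. Define the bit $\mu_s$ to be one when $\mathbf 1\{i_s=a\}=\beta_s$.

For any fixed word, the bits $\mu_s$ are independent and fair. If instead $i_s$ is drawn from $P_s$, they are independent with mean
$$p=\tfrac12+\tfrac12\big(P^1(a)-P^0(a)\big)>\tfrac12.$$

Suppose that a formula accepts with probability $u$ on bits of mean $p$ and with probability $v<u$ on fair bits. Given $A\ge1$ and a positive integer $j$, form the OR of $\lceil Au^{-j}\rceil$ ANDs. Each AND contains $j$ copies of the formula, and all copies use disjoint variables. The new acceptance probabilities satisfy
$$u'\ge1-e^{-A},\qquad v'\le2A(v/u)^j.$$

First apply this operation to a single variable, with $A=\ln(1/\gamma)$ and a sufficiently large constant $j$. We obtain a formula of constant size with $u\ge1-\gamma$ and $v\le\gamma$.

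Apply it again with $A=\ln(2T^2)$ and $j=\lceil\ln(4A)\rceil$. Since $v/u\le1/3$, we obtain $u'\ge1-1/(2T^2)$ and $v'\le1/2$. The number of variables is
$$b=O\big(jA(1-\gamma)^{-j}\big)=O\big((\ln T)^{1+3\gamma}\big).$$
Finally, take the AND of $\lfloor n/b\rfloor$ disjoint copies. Condition 1 of Definition 1 holds, and $q\le2^{-\lfloor n/b\rfloor}$.

The formula has depth five and uses each variable once. Assign $\mu_1,\mu_2,\dots$ to its leaves from left to right. During evaluation, call an unfinished gate *decided* if it is an AND with a finished false child or an OR with a finished true child. It suffices to remember the level of the highest decided unfinished gate, or that there is none. Gates below it no longer matter, and its value is determined by its type. Six states therefore suffice. ∎

### B.4 Proof of Proposition 3

Condition on the history before iteration $l$. Let $F_t$ be the transition maps of its policy. Let $U_t(x)$ be the nested cost of this policy after stage $t$, and put $\Delta_t=U_t-\phi_t^l$.

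For any $a,b\in\mathbb R^N$, some $P\in\mathcal P$ satisfies
$$\rho(a)-\rho(b)\le\sum_iP(i)(a_i-b_i).$$
For DRO, take a maximizer for $a$. For DRR, take a minimizer for $b$.

Apply this with $b_i=\hat Q_{t+1}^l(x,i)$ and $a_i=b_i+\Delta_{t+1}(F_{t+1}(x,i))$. Then $\rho(a)=U_t(x)$, and we obtain $P_{t+1,x}\in\mathcal P$ such that
$$\Delta_t(x)\le r_t^l(x)+\sum_iP_{t+1,x}(i)\,\Delta_{t+1}(F_{t+1}(x,i)).$$
These distributions define an admissible chain with $X_1=x_1^l$. Since $G^l=\Delta_1(x_1^l)$ and $\Delta_{s+1}\le T-s-1$,
$$G^l\le\sum_{t=1}^s\mathbb E\,r_t^l(X_t)+T-s-1\qquad(1\le s\le T-1).\tag{8}$$

Take $s=\tau$ and call the sum $H^l$. Then $H^l\ge0$ and $G^l\le H^l+\delta-1$. Under $\sigma_R$, the trial points have the law of the $R$-companion. By (6) and Lemma 1,
$$\sum_{l=1}^k\mathbb E\,H^l\le\frac k4+L2^{d-1}T^2.$$
For $k\ge2^{d+1}T^2L$, this gives $\mathbb E\min_{l\le k}H^l\le1/2$. With probability at least $1/2$, some $H^l$ is at most one, and then $G^l\le\delta$. ∎

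### B.5 Proof of Lemma 2

Let $V_s$ be the set of finite values of $m_s$. It has at most $2^d$ elements. It contains zero because the all-default path exists. For $a\ge0$, let $\lfloor a\rfloor_s$ be the largest element of $V_s$ not exceeding $a$.

For a set of stages $W$, define
$$z_1^W=0,\qquad z_s^W=\big\lfloor z_{s-1}^W+\mathbf 1\{s\notin W\}\big\rfloor_s.$$
Along any path, $m_s(X_s)$ increases by at most one at each stage. It does not increase when the default is used. It also belongs to $V_s$. By induction, if the chain uses the default at every stage in $W$, then
$$m_t(X_t)\le z_t^W.\tag{9}$$

*Claim.* For every set of stages $U$, there is a set $W$ disjoint from $U$ with $|W|\le\Lambda$ and $z_t^W\le|U|+2^dT/\Lambda$.

To prove this, define for $0\le j\le\Lambda$
$$u_s(j)=\min\{z_s^W:W\subseteq\{2,\dots,s\}\setminus U,\ |W|\le j\}.$$
We always have $u_s(j)\le u_{s-1}(j)+1$. If $s\notin U$ and $j\ge1$, adding $s$ to a minimizing set also gives $u_s(j)\le u_{s-1}(j-1)$.

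The sequence $u_{s-1}(0),\dots,u_{s-1}(\Lambda)$ is nonincreasing and takes values in $V_{s-1}$. It therefore has fewer than $2^d$ strict decreases. If $s\notin U$, the inequality $u_s(j)>u_{s-1}(j)$ with $j\ge1$ is possible only at one of these decreases.

Thus $\sum_{j=1}^\Lambda u_s(j)$ grows by at most $2^d$ at a stage outside $U$, and by at most $\Lambda$ at a stage in $U$. Consequently,
$$\Lambda u_t(\Lambda)\le\sum_{j=1}^\Lambda u_t(j)\le\Lambda|U|+2^dT,$$
which proves the claim.

Apply the claim $J$ times, taking $U$ to be the union of the sets already chosen. We obtain disjoint sets $W_1,\dots,W_J$, each of size at most $\Lambda$, with $z_t^{W_j}\le J\Lambda+2^dT/\Lambda$.

Generate the chain from independent uniform variables $\zeta_s\in[0,1]$, using the default whenever $\zeta_s\le\eta$. The $J$ events $\{\zeta_s\le\eta\text{ for all }s\in W_j\}$ are independent, and each has probability at least $\eta^\Lambda$. The probability that none occurs is at most $\exp(-J\eta^\Lambda)$. Inequality (9) completes the proof. ∎

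### B.6 Proof of Proposition 4

*(a)* For $i$ drawn from $P\in\mathcal P$, put $Z=\ln(P(i)/R(i))$. Then $\mathbb EZ\le D(R)$ and $Z\le\ln(1/R_{\min})$. Also, $\mathbb EZ^2$ is bounded uniformly in $P$, since $p\ln^2p$ is bounded on $(0,1]$. Taylor's theorem gives a constant $B=B(R)$ with
$$\mathbb Ee^{uZ}\le e^{uD(R)+Bu^2}\qquad(0\le u\le1).$$

Let $\ell$ be the log-likelihood ratio of the scenarios through stage $t$, comparing the admissible chain with its companion. Apply the last inequality conditionally at each stage, with $u=T^{-1/2}$. Markov's inequality gives $\Pr(\ell>\ln L)\le1/(4T^2)$ for
$$\ln L=\tau D(R)+\sqrt T\big(B+\ln(4T^2)\big).$$
Paths with $\ell>\ln L$ contribute at most $1/(4T)$ to $\mathbb Ev(X_t)$. The remaining paths contribute at most $L\,\mathbb Ev(Y_t)$.

*(b)* If $A\subseteq\Omega$ contains the support of no member of $\mathcal P$, then $\min_{P\in\mathcal P}P(\Omega\setminus A)>0$ by compactness. Choose $\eta\in(0,1/2]$ so that $N\eta$ is smaller than all these finitely many minima.

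Each set $A_{s,x}=\{i:P_{s,x}(i)\ge\eta\}$ then contains the support of a member of $\mathcal P$. Hence
$$R(A_{s,x})\ge e^{-D_0(R)}.\tag{10}$$

Set
$$\Lambda=\left\lfloor\frac{\ln T}{4\ln(1/\eta)}\right\rfloor,\qquad J=\lceil\sqrt T\rceil,\qquad\kappa=1+8\ln(1/\eta),\qquad\theta=\frac1{4T^22^d}.$$
The condition $\varepsilon\le1/2$ implies $2^d\le\ln T$. For $T\ge T_0(\mathcal P)$, we therefore have
$$J\Lambda+2^dT/\Lambda\le\varepsilon T,\qquad e^{-J\eta^\Lambda}\le e^{-T^{1/4}}<\theta.$$
Fix $x^*$ with $\Pr(X_t=x^*)\ge\theta$. By Lemma 2, for every choice of defaults $\psi_s(x)\in A_{s,x}$, some path reaches $x^*$ at stage $t$ with at most $\varepsilon T$ non-default scenarios.

Now draw all defaults independently, with $\psi_s(x)$ distributed as $R(\cdot\mid A_{s,x})$. An *override* specifies at most $\varepsilon T$ stages and a scenario for each of them. It defines a path that uses these scenarios at the specified stages and the defaults elsewhere. The number of overrides is at most
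$$\sum_{j\le\varepsilon T}\binom TjN^j\le(eN/\varepsilon)^{\varepsilon T}.$$
For every outcome of the defaults, some override reaches $x^*$. Thus one fixed override does so with probability at least $(eN/\varepsilon)^{-\varepsilon T}$.

Under this override, the defaults at a stage are independent of the incoming state. By (10), each word has probability at most $e^{\tau D_0(R)}R_{\min}^{-\varepsilon T}$ times its probability under independent sampling from $R$. It follows that $\Pr(Y_t=x^*)\ge1/L$, with $L$ as stated.

States with $\Pr(X_t=x)<\theta$ contribute at most $2^d\theta T=1/(4T)$ to $\mathbb Ev(X_t)$. Every other state satisfies $\Pr(X_t=x)\le1\le L\Pr(Y_t=x)$. This proves (6). ∎

### B.7 Proofs of Theorems 1 and 2

*Theorem 1(a).* For fixed $\gamma$ and large $T$, the tests of Proposition 2(b) have width $w\le2^{d-1}$. Since $\lfloor2^{d-1}/w\rfloor\ge2^d/(4w)$, Proposition 1 gives
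$$\ln K^*\ge d\ln2+\tau(C-3\gamma)-O(\ln T).$$
The same bound holds for $K_R$ with $D(R)$ in place of $C$. As $\gamma$ is arbitrary, the lower bounds follow.

Propositions 3 and 4(a) give the upper bound for $K_R$. For $K^*$, mix a minimizer of $D$ with the uniform distribution, using weights $1-\gamma$ and $\gamma$. The mixture has full support and satisfies $D(R)\le C-\ln(1-\gamma)$. Again $\gamma$ is arbitrary.

*Theorem 1(b).* Propositions 1 and 2(a) give the lower bounds. Here $\varepsilon=\kappa2^d/\ln T\to0$, so Propositions 3 and 4(b) give the upper bound for $K_R$.

For $K^*$, mix a minimizer of $D_0$ with the uniform distribution, using weights $1-\varepsilon$ and $\varepsilon$. Then $R_{\min}\ge\varepsilon/N$ and $D_0(R)\le C_0+2\varepsilon$. Hence
$$\ln K^*\le\tau C_0+O\big(T\varepsilon\ln(1/\varepsilon)\big)=\tau C_0+o(T).\tag{11}$$

*Theorem 2.* If $d\ge4$, then $6\le2^{d-1}$. Propositions 1 and 2(c), with $\gamma$ arbitrarily small, give the lower bound. For fixed $d$ and $C_0=0$, the upper bound is (11). ∎

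### B.8 Proof of Theorem 3

*(a)* For DRR, the distributions used to derive (8) minimize the expectation of $\hat Q_{t+1}^l(x,\cdot)$. Select them by the sampler's rule. Given the history, the trial points then have the law of $X$.

Taking $s=T-1$ in (8) and applying Lemma 1 gives $\sum_l\mathbb EG^l\le2^{d-1}T^2$. For $k\ge2^dT^2/\delta$, we obtain $\mathbb E\min_{l\le k}G^l\le\delta/2$. Markov's inequality proves the iteration bound.

*(b)* Take a universal $(w,q)$-test with $2\le w\le2^{d-1}$, and condition on a good tuple. Build the DRO instance of Sect. B.2 with a single copy of the automaton.

Before the first visit to an accepting state, every subproblem value available to the sampler is zero. For stages $t\le n+1$, this holds because the costs vanish and $\phi_t^l$ vanishes on the copy. At later stages, all visited states are rejecting and have zero true cost-to-go.

Given a value-guided sampler $\sigma$, define an oblivious sampler $\sigma_0$ by supplying zero in place of every value. With the same internal randomness, the two samplers agree up to and including the first $n$ scenarios of the first accepted path.

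Success of $\sigma$ within $k$ iterations therefore requires an accepted path among the first $k$ paths of $\sigma_0$. Averaged over good tuples, this has probability at most $2kq$. Since oblivious samplers are also value-guided,
$$\frac1{4q}\le K^{\rm val}\le K^*.$$
Apply the universal tests of Proposition 2 and the upper bounds of Theorems 1 and 2. When $d=o(T)$, the factor $2^d$ in Theorem 1 is absorbed by $e^{o(T)}$. ∎
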